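\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\sL}{\mathsf L}
\newcommand{\sI}{\mathsf I}
\newcommand{\sH}{\mathsf H}

\title{Two Margins or Three: The Complexity of Certifying\\
When Partial Linkage Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that discards record linkage keeps a few marginal tables and perhaps
a few joint counters. It then needs to know how many records its decision will
require. We classify the complexity of this question for every layout of
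margins. Records are i.i.d., and the support and a finite family of laws are
listed in the input. With at most two maximal margins and any counters, a
randomized algorithm finds the minimum record count up to an additive slack
$\delta$ in power, together with a test of size $\alpha$. Its time is
polynomial in the input length, $1/\delta$ and $1/\alpha$, even when the count
is exponential or infinite. With three or more maximal margins, it is NP-hard
to tell whether the margins need at most one percent more records than linked
data or never suffice. These instances have composite alternatives and
exponentially large counts. With only two laws, certification in the same
layouts is at least as hard as approximating the length of the shortest vector
of an $n$-dimensional lattice within $n^3$. Under the hardness of that
problem, there is a family of contracts whose margins determine the linked
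table with high probability, but for which no polynomial-time procedure always
finds a test meeting the target. One joint counter makes the decision a
threshold test.
\end{abstract}

\section{Introduction}

\citet{cao2026} ask when two margins and a set of joint counters suffice for a
decision of declared size and power. Their measure of sufficiency is the
minimum record count $K_S$ of the stored experiment. Their RCShift compiler
certifies this count when the stored statistic is exactly sufficient, or when
a bound on reverse deficiency fits within the power slack. The default bound
is useful only if every unresolved cycle contains a cell that is probably
empty. Otherwise the compiler enumerates tables. Can sufficiency be certified
efficiently in general, and can sufficient margins be used efficiently?

There are two obstacles. The likelihood of the stored statistic is a weighted
sum over a fiber of tables. It can be written as a permanent, but the order of
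that permanent is the record count $t$, which may be exponential in the input
length. In addition, $K_S$ is a first crossing over all $t$. A record cannot
be subtracted from the margins without knowing its cell, so deletion does not
show that power is monotone in $t$. A search must therefore exclude short
windows of high power.

We show that the number of maximal margins decides the question for finite
listed families. With two margins, both obstacles can be removed. The
likelihood factors approximately into a Gaussian density and a permanent whose
order does not grow with $t$. Power also cannot rise quickly as a function of
$\log t$. Both facts come from a maximum-weight spanning forest of the support
graph. With three margins, a suitable support makes the unresolved table moves
equal to any prescribed full-rank integer lattice. Each obstacle then yields a
hardness theorem.

There are three contributions.
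\begin{enumerate}
\item \textbf{A complete compiler for two margins.} For arbitrary counters and
finite listed families, randomized algorithms compute the power envelope, a
near-optimal test, and the minimum record count. They run in time polynomial
in the input length, the inverse size and the inverse power slack.
\item \textbf{A dichotomy over all layouts.} With three or more maximal
margins and a composite alternative, it is NP-hard to distinguish an
arbitrarily small fixed overhead in records from an infinite one. This holds
with constant power slack.
\item \textbf{Computational value of linkage.} In the same layouts, margins
can be almost lossless and still be unusable by efficient procedures, under a
worst-case lattice assumption. A single counter restores an efficient test.
\end{enumerate}

\section{Related Work}

\paragraph{Information in unlinked data.}
\citet{jiao2025} characterize strong detection of dependence in a broken
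sample for a fixed joint law. They note that the likelihood ratio is a
permanent, which the algorithm of \citet{jsv2004} approximates in time
polynomial in $t$. \citet{liu2026} determine the Bhattacharyya distance
between releases of several margins, up to constants that depend on the
alphabet and the smallest cell mass. Here both of those quantities vary with
the input. Simulating a larger sample from a smaller one goes back to
\citet{lecam1974} and is studied as sample amplification by
\citet{axelrod2024}. Lemma~\ref{lem:amp} is an amplification bound from
margins alone.

\paragraph{Computation with contingency tables.}
A recent preprint gives an approximation scheme for counting cell-bounded
tables with margins written in binary \citep{openai2026}. We do not use it.
Our likelihoods carry multinomial weights, and our search ranges over all
record counts. For three-way tables, feasibility is NP-complete
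\citep{irving1994}, and \citet{deloera2006} represent every bounded integer
program as a transportation problem. Lemma~\ref{lem:real} is a variant of
their universality theorem, with a bound on the lift and an arbitrary layout.
\citet{sheldon2013} prove hardness of exact inference from aggregate counts.
Those hardness results concern worst-case observations. A test needs to
succeed only on observations drawn from the declared laws, so they do not
settle our question.

\paragraph{Lattice problems.}
Hiding a short lattice vector in noise is the idea of the protocol of
\citet{gg2000}. Selecting a basis coefficient modulo a prime follows
\citet{gmss1999}. Lattice assumptions have also been used to prove hardness of
learning \citep{regev2009,bruna2021}. Our NP-hardness proof encodes a search
in a single multiplier, as \citet{lagarias1985} does for simultaneous
Diophantine approximation. In our setting the multiplier is the record count.

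\section{Problem Formulation and the Dichotomy}

\paragraph{Observation model.}
A record is a tuple of attributes. A \emph{layout} is a fixed list
$\mathcal M_1,\dots,\mathcal M_f$ of nonempty attribute sets, none containing
another. A \emph{contract} lists a support $E$ of $m$ cells, counters
$S\subseteq E$, and $k$ strictly positive rational laws $P_\theta$ on $E$.
The laws are divided into nonempty families $\Theta_0$ and $\Theta_1$. Let $b$
be the bit length of the contract.

From $t$ i.i.d.\ records, the linked table is $N\sim\Mult(t,P_\theta)$. The
experiment $\mathcal E_t^S$ observes $A_SN$, which consists of the $f$
marginal tables and $(N_e)_{e\in S}$. The contracts of \citet{cao2026} have
$f=2$.

\paragraph{Decision target.}
For $0<\alpha<\beta<1$, with $\phi$ ranging over randomized tests based on
$A_SN$, put
\begin{align}
\Pi_{S,t}(\alpha)&=\max\Bigl\{\min_{\theta\in\Theta_1}\Ex_\theta\phi:
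\max_{\theta\in\Theta_0}\Ex_\theta\phi\le\alpha\Bigr\},\\
K_S(\alpha,\beta)&=\min\{t\ge1:\Pi_{S,t}(\alpha)\ge\beta\},
\qquad \min\varnothing=\infty.
\end{align}
Write $K_{\rm full}=K_E$ and $K_{\rm margins}=K_\varnothing$. The deficiency
$\dfc(\mathcal E,\mathcal F)$ is the least worst-case total variation error of
a Markov kernel that simulates $\mathcal F$ from $\mathcal E$. The reverse
deficiency of $S$ is $\dfc(\mathcal E_t^S,\mathcal E_t^E)$.

\paragraph{Lattice problem.}
An instance of $\mathrm{GapSVP}_{n^3}$ is a basis of a full-rank lattice
$\Lambda_0\subseteq\Z^n$ and a positive integer $d$. Let $\lambda_1$ be the
Euclidean length of a shortest nonzero vector. The task is to distinguish
$\lambda_1\le d$ from $\lambda_1>n^3d$.

\begin{theorem}[Complexity of linkage certification]
\label{thm:main}
Fix a layout with $f$ margins. Parts 1 and 2 assume $f\le2$. Their algorithms
are randomized, succeed with probability at least $2/3$, and run in time
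polynomial in the input length, $1/\alpha$ and $1/\delta$. Parts 3 and 4
assume $f\ge3$.
\begin{enumerate}
\item \textbf{Power and tests.}
Given a contract, rationals $\alpha,\delta\in(0,1)$, and $t$ in binary, an
algorithm estimates $\Pi_{S,t}(\alpha)$ within $\delta$. It also returns a
polynomial-time randomized test of size at most $\alpha$ and worst-case power
at least $\Pi_{S,t}(\alpha)-\delta$.

\item \textbf{Record count.}
Given a contract and rationals $\alpha,\beta,\delta$ with
$0<\alpha<\beta-\delta<\beta<1$, an algorithm returns
$\widehat K\in\mathbb N\cup\{\infty\}$ with
\begin{equation}
K_S(\alpha,\beta-\delta)\le\widehat K\le K_S(\alpha,\beta).
\label{eq:khat}
\end{equation}
If $\widehat K$ is finite, it also returns a polynomial-time test at
$\widehat K$ records with size at most $\alpha$ and power at least
$\beta-\delta$.

\item \textbf{NP-hardness.}
Fix $0<\alpha<\beta<1$ and $\lambda>0$. There is $\delta>0$ for which it is
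NP-hard to distinguish
\begin{equation}
K_{\rm margins}(\alpha,\beta+\delta)\le(1+\lambda)K_{\rm full}(\alpha,\beta)<\infty
\quad\text{from}\quad
K_{\rm margins}(\alpha,\beta-\delta)=\infty.
\label{eq:np}
\end{equation}
The instances have one null law and polynomially many alternatives.

\item \textbf{Lattice hardness for two laws.}
Fix a rational $\delta\in(0,1/2)$. For all large $n$, a polynomial-time
reduction maps an instance of $\mathrm{GapSVP}_{n^3}$ to a two-law contract, a
cell $s$, and a record count $T$. The count $T$ is polynomial in $d$ and the
instance length. At $T$ records, a threshold test on $N_s$ has both errors at
most $\delta$. Moreover:
\begin{enumerate}
\item if $\lambda_1>n^3d$, then at every $t\le T$ one function of the margins
equals $N$ with probability at least $1-2^{-n}$ under both laws;
\item if $\lambda_1\le d$, then at every $t\ge1$ the two laws of the margins
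are within total variation $\delta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Section~\ref{sec:two} proves Parts 1 and 2, and Section~\ref{sec:three} proves
Parts 3 and 4.

\paragraph{Count estimates.}
We write $x\lesssim y$ for $x\le(2m)^{O(1)}y$, with an absolute exponent.
Brackets $[x]$ denote coordinatewise rounding $\lfloor x+1/2\rfloor$. Total
variation between random variables refers to their laws. The following
estimates are standard, and \citet{carter2002} gives sharper Gaussian
approximations.

\begin{lemma}
\label{lem:count}
Let $N\sim\Mult(t,P)$ on at most $m$ cells, with mean $\mu=tP$ and smallest
mean $\mu_{\min}>0$.
\begin{enumerate}
\item[(a)] $\TV(N+\mathbf 1_e,\Mult(t+1,P))\le\frac12\mu_e^{-1/2}$. Every
integer vector $z$ with zero sum satisfies
$\TV(N+z,N)\le\sum_e|z_e|/\max\{1,\sqrt{\mu_e}\}$.
\item[(b)] Omit any one coordinate of $N$. The remaining vector is within
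total variation $\lesssim\mu_{\min}^{-1/5}$ of $[G]$, where $G$ is Gaussian
with the same mean and covariance. This covariance is at least
$(\mu_{\min}/m)I$. The same approximation holds for a Poisson variable of mean
$\mu_{\min}$.
\item[(c)] Let $N'$ be multinomial with mean vector $\nu$, and put
$\kappa=\max_e|\nu_e/\mu_e-1|$. If $z$ is integral and $\nu-\mu-z$ has zero
sum, then
\begin{equation}
\TV(N+z,N')\le\Bigl\|\frac{\nu-\mu-z}{\sqrt\mu}\Bigr\|_2
+(2m)^{O(1)}\bigl(\kappa+\mu_{\min}^{-1/5}\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The law of $N+\mathbf 1_e$ has density $n_e/((t+1)P(e))$ with respect to
$\Mult(t+1,P)$. Cauchy--Schwarz gives the first bound in (a). Splitting $z$
into moves $\mathbf 1_e-\mathbf 1_{e'}$ gives the second, which is trivial if
$z_e\ne0$ at a cell with $\mu_e<1$.

For (b) and (c), we may assume that $\mu_{\min}$ exceeds a large power of $2m$
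and that $\kappa\le1/2$. Complete each point to a vector with sum $t$. The
multinomial mass and the Gaussian density are
\begin{equation}
\frac{\prod_e\operatorname{Poi}_{\mu_e}(n_e)}{\operatorname{Poi}_t(t)}
\qquad\text{and}\qquad
\sqrt{2\pi t}\,\prod_e\frac{e^{-(x_e-\mu_e)^2/(2\mu_e)}}{\sqrt{2\pi\mu_e}}.
\label{eq:dens}
\end{equation}
Suppose $|n_e-\mu_e|\le\mu_{\min}^{1/10}\sqrt{\mu_e}$ and $|x_e-n_e|\le m$ for
all $e$. By Stirling's formula, the two logarithms differ by
$\lesssim\mu_{\min}^{-1/5}$. The other tables have probability at most
$m\mu_{\min}^{-1/5}$ by Chebyshev's inequality. This proves the approximation,
and the one-factor calculation proves the Poisson case. The precision form in
\eqref{eq:dens} is at most $(m/\mu_{\min})I$, which bounds the covariance.

For (c), apply (b) to both tables. Their precision forms agree within a factor
$1\pm2\kappa$, so making the covariances equal costs $\lesssim\kappa$. The
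displayed norm is the Mahalanobis distance between the remaining Gaussians.
\end{proof}

\section{Certifying Two Margins}
\label{sec:two}

\paragraph{Forest coordinates.}
Regard each cell as an edge directed from its first marginal label to its
second. If $f=1$, use a constant second label. Give each edge of $S$ two
private endpoints. This does not change the experiment, since $N_e$ can be
subtracted from its margins. The observation is now $D=BN$, where $B$ is the
signed incidence matrix of a bipartite multigraph.

For a law $P$, let $F$ be a maximum-weight spanning forest containing a
heaviest cell $e_0$. There is a unique matrix $C\in\{0,\pm1\}^{F\times E}$
with $B=B_FC$. It is a network matrix and hence totally unimodular
\citep[Section 19.3]{schrijver1986}. Its columns in $F$ form the identity, so
$CN$ and $D$ determine each other linearly. Every column of $C$ sums to one,
because the all-ones vector lies in the row space of $B$. Maximality of $F$
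gives
\begin{equation}
C_{ee'}\ne0\quad\Longrightarrow\quad P(e')\le P(e).
\label{eq:order}
\end{equation}
Thus coordinate $e$ of $CN$ has variance at most $m\,tP(e)$.

\paragraph{Power cannot rise quickly.}
The next bound does not depend on the cell probabilities.

\begin{lemma}[Amplification from two margins]
\label{lem:amp}
For integers $0\le s\le t$,
\begin{equation}
\dfc(\mathcal E_t^S,\mathcal E_{t+s}^S)=O\bigl(k^2m^{3/2}(s/t)^{1/10}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Assume $s>0$ and put $\gamma=(s/t)^{1/10}$. Let $p_i$ be the law of $D$ under
$P_i$ at $t$ records. Write $i\sim j$ if
$\sum_d\min\{p_i(d),p_j(d)\}\ge\gamma$.

Let $c\in\{0,\pm1\}^E$ lie in the row space of $B$. Let $a_i$ and $\sigma_i^2$
be the mean and variance of $\langle c,N\rangle$ under $P_i$. We claim that
\begin{equation}
i\sim j\quad\Longrightarrow\quad
\sigma_j+|a_i-a_j|=O\bigl(\gamma^{-2}(\sigma_i+1)\bigr).
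\label{eq:moments}
\end{equation}
The statistic is a function of $D$, so its two laws share mass at least
$\gamma$. The interval $a_i\pm2\sigma_i/\sqrt\gamma$ misses at most $\gamma/4$
of the $i$th law, and likewise for $j$. Hence the two intervals meet, and the
first has probability at least $\gamma/2$ under $P_j$. The summands are
bounded, so the Berry--Esseen theorem bounds that probability by
$O((\sigma_i/\sqrt\gamma+1)/\sigma_j)$. This gives
$\sigma_j=O(\gamma^{-3/2}(\sigma_i+1))$. Since the intervals meet,
\eqref{eq:moments} follows.

Fix the true parameter $\theta$, and let $\mathcal I=\{i:i\sim\theta\}$. Take
$i,j\in\mathcal I$. Draw independent tables $N_j',N_\theta'$ of $s$ records
from $P_j,P_\theta$, and put $u_j=B(N_j'-N_\theta')$. Using the forest of
$P_i$, extend $z=C(N_j'-N_\theta')$ by zero outside $F$. Then $z$ is integral,
has zero sum, and satisfies $Bz=u_j$. Apply \eqref{eq:moments} to row $e$ of
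$C$, first for $i\sim\theta$ and then for $\theta\sim j$. Since
$\sigma_i^2\le m\,tP_i(e)$,
\[
\Ex z_e^2=\frac st(\sigma_j^2+\sigma_\theta^2)
+\frac{s^2}{t^2}(a_j-a_\theta)^2
=O\Bigl(\frac st\,\gamma^{-8}m\max\{1,tP_i(e)\}\Bigr).
\]
Lemma~\ref{lem:count}(a) now gives
\begin{equation}
\Ex\|p_i(\cdot-u_j)-p_i\|_1
=O\bigl(m^{3/2}\gamma^{-4}\sqrt{s/t}\bigr)=O(m^{3/2}\gamma).
\label{eq:shift}
\end{equation}

The kernel observes $d$, draws $j$ with probability $p_j(d)/\sum_ip_i(d)$, and
adds $BN_j'$. Let $q_j$ be the law of $BN_j'$. The output law under $\theta$
is $\sum_jg_j*q_j$, where $g_j=p_\theta p_j/\sum_ip_i$. Define
\[
\widetilde g_j=\frac{p_\theta p_j}{\sum_{i\in\mathcal I}p_i}
\quad(j\in\mathcal I),\qquad
\widetilde g_j=0\quad(j\notin\mathcal I),
\]
with $0/0=0$. Then $\sum_j\widetilde g_j=p_\theta$, and
\[
\sum_j\|g_j-\widetilde g_j\|_1
=2\sum_{j\notin\mathcal I}\|g_j\|_1\le2k\gamma,
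\]
because $g_j\le\min\{p_\theta,p_j\}$. As a function of
$(p_i)_{i\in\mathcal I}$, each $\widetilde g_j$ has partial derivatives in
$[-1,1]$. Therefore
\[
\|\widetilde g_j*q_j-\widetilde g_j*q_\theta\|_1
\le\Ex\|\widetilde g_j(\cdot-u_j)-\widetilde g_j\|_1
\le\sum_{i\in\mathcal I}\Ex\|p_i(\cdot-u_j)-p_i\|_1 .
\]
Sum over $j\in\mathcal I$ and use \eqref{eq:shift}. The output is within
$O(k^2m^{3/2}\gamma)$ of $p_\theta*q_\theta$, which is the law at $t+s$
records.
\end{proof}

\paragraph{Likelihoods at any record count.}
We use the theorem of \citet{jsv2004}. The permanent of a nonnegative rational
matrix can be estimated within a factor $e^{\pm\varepsilon}$, with failure
probability $\varepsilon$, in time polynomial in its bit length and
$1/\varepsilon$.

\begin{lemma}[Permanent--Gaussian factorization]
\label{lem:lik}
Let $p$ be the law of $D$ for a declared law $P$ and $t$ records. For
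$\varepsilon\in(0,1/2)$ there is a function $\widetilde p\ge0$ with
$\|\widetilde p-p\|_1\le\varepsilon$. Given $d$, one can estimate
$\log\widetilde p(d)\in[-\infty,\infty)$ within $\varepsilon$, with failure
probability $\varepsilon$, in time polynomial in $b$, $\log t$ and
$1/\varepsilon$.
\end{lemma}

\begin{proof}
Let $M$ be a sufficiently large constant power of
$\lceil2m/\varepsilon\rceil$. Suppose first that $t\le M^6$. List the $t$
first labels and the $t$ second labels with multiplicity. Let $\Psi_{ij}$ be
the total mass of the edges joining the $i$th first label to the $j$th second
label. Then $p(d)$ is $t!\operatorname{per}\Psi$ divided by the factorials of
all the multiplicities. We take $\widetilde p=p$.

Now let $t>M^6$ and $\mu=tP$. Divide $E\setminus\{e_0\}$ into
\[
\sL=\{\mu_e<M\},\qquad \sI=\{M\le\mu_e<M^2\},\qquad \sH=\{\mu_e\ge M^2\}.
\]
Let $C_{\mathsf{XY}}$ be the block of $C$ with rows $F\cap\mathsf X$ and
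columns $\mathsf Y$. Empty blocks are omitted. Coordinate $e_0$ of $CN$ is
determined by the others and $t$. By \eqref{eq:order}, the observation is
therefore equivalent to $(U,V)$, where $U=(U_\sL,U_\sI)$ and
\begin{equation}
U_\sL=C_{\sL\sL}N_\sL,\qquad
U_\sI=C_{\sI\sL}N_\sL+C_{\sI\sI}N_\sI,\qquad
V=C_{\sH\sL}N_\sL+C_{\sH\sI}N_\sI+C_{\sH\sH}N_\sH.
\end{equation}
We modify this law in several steps. Each costs $\lesssim M^{-1/5}$ in total
variation.

\emph{Decoupling.}
Let $n_0$ count the records in $\sL\cup\sI$, so $\Ex n_0\le mM^2$. Given their
cells, the counts on $\sH\cup\{e_0\}$ are multinomial with $t-n_0$ trials.
Apply Lemma~\ref{lem:count}(a) $n_0$ times at $e_0$, whose mass is at least
$1/m$. At cost $\lesssim M^2/\sqrt t$, we may draw $N_\sH$ with $t$ trials
instead. It is then independent of $(N_\sL,N_\sI)$. Next apply the bound
$\TV(\operatorname{Bin}(t,x),\operatorname{Poi}(tx))\le tx^2$ to $n_0$. At
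cost $\lesssim M^4/t$, the counts on $\sL\cup\sI$ become independent Poisson
variables. By Lemma~\ref{lem:count}(b), we may then take $N_\sI=[G_\sI]$ and
$N_\sH=[G_\sH]$.

Split these Gaussian vectors into independent Gaussian parts,
\[
G_\sI=\mu_\sI+X+\xi,\qquad G_\sH=G'+\zeta.
\]
Here $\xi$ is centered with covariance $(M/2)I$, and $X$ is centered with
covariance $\Delta=\operatorname{diag}(\mu_e-M/2)$. The vector $\zeta$ is
supported on $F\cap\sH$ and has independent $\mathcal N(0,M^2/m)$ coordinates
there. Put
\[
W=C_{\sI\sI}X,\qquad
R=\Delta C_{\sI\sI}^\top(C_{\sI\sI}\Delta C_{\sI\sI}^\top)^{-1},\qquad
X^\perp=X-RW.
\]
Then $X^\perp\in\ker C_{\sI\sI}$ is independent of $W$. By the Cauchy--Binet
formula, $R$ is a convex combination of the inverses of the column bases of
$C_{\sI\sI}$, padded with zero rows \citep{bental1990}. Total unimodularity
thus places every entry of $R$ in $[-1,1]$.

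\emph{Smoothing the heavy coordinates.}
Since $C$ is the identity on $F$, we have $V=[\zeta+a]$ with $(a,U)$
independent of $\zeta$. Define
\[
a'=C_{\sH\sL}\mu_\sL+C_{\sH\sI}(\mu_\sI+RW+X^\perp)+C_{\sH\sH}G'.
\]
The difference $a-a'$ involves only $N_\sL-\mu_\sL$, $\xi$ and rounding
errors, so $\Ex\|a-a'\|_2\lesssim\sqrt M$. Condition on everything except
$\zeta$. Replacing $a$ by $a'$ shifts a Gaussian of scale $M/\sqrt m$, and so
costs $\lesssim M^{-1/2}$.

\emph{Removing the intermediate cycles.}
Now $\xi$ enters only $U_\sI$. Round the coordinates of $X^\perp$ outside $F$
and solve for those in $F$. This gives an integer vector
$z\in\ker C_{\sI\sI}$ with $\|z-X^\perp\|_\infty\le m$. Condition on
everything except $\xi$. Replacing $X^\perp$ by $z$ in $U_\sI$ costs
$\lesssim M^{-1/2}$, and $z$ then cancels. We obtain $U'=(U_\sL,U'_\sI)$ with
\[
U'_\sI=C_{\sI\sL}N_\sL+C_{\sI\sI}[\mu_\sI+RW+\xi].
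\]
This vector is independent of $(X^\perp,G',\zeta)$.

\emph{Factorization.}
Since $C_{\sI\sI}R=I$, the vector
$U'_\sI-C_{\sI\sL}\mu_\sL-C_{\sI\sI}\mu_\sI$ differs from $W$ by
$\lesssim\sqrt M$ in expected norm. Substitute it for $W$ in $a'$. By the
bound on $R$, smoothing by $\zeta$ again makes the cost $\lesssim M^{-1/2}$.
The observation has become
\[
\bigl(U',\,[\ell(U')+Z]\bigr),
\]
where $\ell$ is affine and $Z$ is a centered Gaussian independent of $U'$.
Both $\ell$ and the covariance $\Sigma\succeq(M^2/m)I$ of $Z$ are computed by
rational linear algebra. The density $\varphi_\Sigma$ of $Z$ satisfies
\begin{equation}
\int|\varphi_\Sigma([x]-y)-\varphi_\Sigma(x-y)|\,dx\lesssim M^{-1}
\qquad\text{for every }y.
\label{eq:flat}
\end{equation}
Indeed, the logarithms of the two terms differ by at most
$(m/M)\|\Sigma^{-1/2}(x-y)\|_2+(m/M)^2$.

Let $\bar p$ be the law of $U$ when the counts on $\sL\cup\sI$ are independent
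$\operatorname{Bin}(M^5,\mu_e/M^5)$ variables. By the Poisson bound and the
preceding steps, it is within $\lesssim M^{-1/5}$ of the law of $U'$. Hence
\begin{equation}
\widetilde p(u,v)=\bar p(u)\,\varphi_\Sigma(v-\ell(u))
\end{equation}
satisfies $\|\widetilde p-p\|_1\lesssim M^{-1/5}$. The choice of $M$ makes
this at most $\varepsilon$.

\emph{Evaluation.}
Contract the edges in $\sH\cup\{e_0\}$. By maximality, $F\cap(\sL\cup\sI)$ is
a spanning forest of the contracted graph. The event $U=u$ thus prescribes the
net inflow $\bar d(x)$ at each vertex $x$. View each Bernoulli trial as an arc
that selects its head on success and its tail on failure. The event says that
$x$ is selected exactly $r_x=\bar d(x)+\operatorname{outdeg}(x)$ times, where
the degree counts these arcs. It is impossible if some $r_x<0$. Otherwise form
the square matrix of selection probabilities, with one row per arc and $r_x$
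columns per vertex. Its permanent is $\bar p(u)\prod_xr_x!$, and its order is
at most $mM^5$.
\end{proof}

\begin{lemma}[Cutoff]
\label{lem:cut}
With $M$ as above and $T_0=4^bM^2$, every $t\ge T_0$ satisfies
$\dfc(\mathcal E_{T_0}^S,\mathcal E_t^S)\le\varepsilon$.
\end{lemma}

\begin{proof}
For $t\ge T_0$, every cell has mean at least $M^2$ under every law. In this
case the decoupling and heavy-smoothing steps hold for any spanning forest and
any $e_0$ in it. Use the same choice for all laws. Write $tv_\theta$ and
$t\Sigma_\theta$ for the mean and covariance of $V$. Those steps show that $V$
is within $\lesssim M^{-1/5}$ of $[\mathcal N(tv_\theta,t\Sigma_\theta)]$.

Distinct vectors $v_\theta$ differ by at least $2^{-b}$ in some coordinate. At
$T_0$ records, let $v$ be the one nearest to $V/T_0$ in maximum norm. By
Chebyshev's inequality, it is correct except with probability $4m/M^2$. Add
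uniform noise on the centered unit cube to $V$. By \eqref{eq:flat}, the result
$x$ is within $\lesssim M^{-1/5}$ of
$\mathcal N(T_0v_\theta,T_0\Sigma_\theta)$. The kernel returns
$[tv+\sqrt{t/T_0}\,(x-T_0v)]$, replacing an unattainable value by a fixed
attainable one. Its total error is $\lesssim M^{-1/5}$.
\end{proof}

\subsection{Compiler Procedure}

The following steps prove Parts 1 and 2. Put $\varepsilon=\alpha\delta/16$.
For a record count $t$ and a target $\beta$, define
\[
g_\theta(\phi)=
\begin{cases}
\alpha-\Ex_\theta\phi,&\theta\in\Theta_0,\\
\Ex_\theta\phi-\beta,&\theta\in\Theta_1,
\end{cases}
\qquad
\operatorname{val}_t=\max_\phi\min_\theta g_\theta(\phi).
\]
Then $\operatorname{val}_t\ge0$ exactly when $\Pi_{S,t}(\alpha)\ge\beta$.

\paragraph{Step 1. Weighted tests.}
For probability weights $\omega_\theta$, the sum
$\sum_\theta\omega_\theta g_\theta$ is maximized by rejecting where
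$\sum_{\Theta_1}\omega_\theta p_\theta>\sum_{\Theta_0}\omega_\theta p_\theta$.
The maximum is at least $\operatorname{val}_t$. Run this test with the
estimates of Lemma~\ref{lem:lik} at accuracy $\varepsilon'/k$. Replacing each
$p_\theta$ by $\widetilde p_\theta$ changes the objective of any test by at
most $\varepsilon'$. Successful estimates reverse a comparison only if its
sides agree within a factor $e^{2\varepsilon'}$. The implemented test
therefore has objective at least $\operatorname{val}_t-O(\varepsilon')$.

Its payoffs $g_\theta$ can be estimated within $\varepsilon'$ by simulation. A
table is sampled through successive binomials, using a rounded normal when the
variance is large and direct inversion otherwise. This takes time polynomial
in $b$, $\log t$ and the inverse sampling error.

\paragraph{Step 2. Maximin tests.}
For payoffs in $[-1,1]$, multiplicative weights has average regret at most
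$\varepsilon'$ after $O(\varepsilon'^{-2}\log k)$ rounds
\citep{freund1999}. Use it to choose $\omega$, and respond as in Step 1. The
uniform mixture $\bar\phi$ of the responses has
$\min_\theta g_\theta(\bar\phi)\ge\operatorname{val}_t-O(\varepsilon')$. Take
$\varepsilon'$ to be a small constant multiple of $\varepsilon$. We obtain
$\bar\phi$ and an estimate $\widehat{\operatorname{val}}_t$ with
\[
\min_\theta g_\theta(\bar\phi)\ge\operatorname{val}_t-\varepsilon,
\qquad
|\widehat{\operatorname{val}}_t-\operatorname{val}_t|\le\varepsilon.
\]
Enough repetitions make all simulation estimates in the procedure valid at
once with probability $2/3$.

\paragraph{Step 3. Acceptance.}
Accept $(t,\beta)$ if $\widehat{\operatorname{val}}_t\ge-2\varepsilon$. Every
pair with $\operatorname{val}_t\ge-\varepsilon$ is accepted. For an accepted
pair, $\bar\phi$ has size at most $\alpha+4\varepsilon$ and power at least
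$\beta-4\varepsilon$. Thin it by $\alpha/(\alpha+4\varepsilon)$, as in the
integer mode of RCShift. The result has size at most $\alpha$ and power at
least $\beta-8\varepsilon/\alpha=\beta-\delta/2$. For fixed $t$, scan the
multiples of $\delta/2$ in $[0,1]$. The largest accepted $\beta$ and its test
prove Part 1.

\paragraph{Step 4. Search over record counts.}
Choose $\eta$, inverse polynomial in $mk/\varepsilon$, so that the bound of
Lemma~\ref{lem:amp} is at most $\varepsilon$ for $s\le\eta t$. Form the grid
$t_1=1$, $t_{i+1}=\lfloor(1+\eta)t_i\rfloor+1$ below $T_0$, and add $T_0$. It
has $O(\eta^{-1}\log T_0)$ points. Let $\widehat K$ be its first accepted
point, or $\infty$ if there is none.

Step 3 gives the test and the left inequality in \eqref{eq:khat}. By
Lemmas~\ref{lem:amp} and~\ref{lem:cut}, every $t$ has a grid point $t'\le t$
with $\dfc(\mathcal E_{t'}^S,\mathcal E_t^S)\le\varepsilon$. Hence
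$\operatorname{val}_{t'}\ge\operatorname{val}_t-\varepsilon$. If
$t=K_S(\alpha,\beta)$ is finite, then $t'$ is accepted. This gives the right
inequality and proves Part 2. \qed

\section{Finite-Sample Separations for Three or More Margins}
\label{sec:three}

\paragraph{Lattices of table moves.}
Fix a layout with $f\ge3$.

\begin{lemma}[Realization]
\label{lem:real}
Given a basis of a full-rank lattice $\Lambda\subseteq\Z^h$, one can construct
in polynomial time a support $E$ and a rational linear map
$J:\mathbb R^h\to\mathbb R^E$. The support has marked cells $1,\dots,h$ and at
least one unmarked cell, and
\begin{equation}
\Z^E\cap\ker A_\varnothing=J\Lambda,\qquad
(Jx)_i=x_i\ \ (i\le h),\qquad
\|Jx\|_\infty\le2\|x\|_1.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Small coefficients.}
Let $q$ be the absolute determinant of the basis matrix. Let $H$ be its
adjugate, with entries reduced modulo $q$ into $[0,q)$. An integer vector $x$
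lies in $\Lambda$ exactly when $Hx=qy$ for an integer vector $y$. Expand the
coefficients of the $i$th equation in binary. It becomes
$\sum_{l<L}2^l\psi_l(x,y_i)=0$, where each $\psi_l$ has coefficients in
$\{0,\pm1\}$. Replace it by
\[
\psi_l+c_l=2c_{l+1}\quad(0\le l<L),\qquad c_0=c_L=0.
\]
Every real $x$ extends uniquely and linearly to a solution. We have
$|y_i|\le\|x\|_1$, and induction gives $|c_l|\le2\|x\|_1$. Since
$c_l=-\sum_{j\ge l}2^{j-l}\psi_j$, the solution is integral exactly when
$x\in\Lambda$. Each equation is now a signed sum of variables, with repetition
allowed.

\emph{Three pairwise margins.}
For each variable, take a torus tiled by the triangular grid, with its
vertices properly colored by three colors. For each occurrence of the variable
in an equation, pick one triangle. It points down for a plus sign and up for a
minus sign. Make the torus large enough that the picked triangles are at graph
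distance at least three from one another. Delete these triangles. For each
equation, identify the boundaries of its deleted triangles, respecting colors.
The distance condition ensures that no other edges or triangles are
identified.

The cells are the remaining triangles, written as triples $(v_1,v_2,v_3)$ of
vertices in color order. A vector has zero pairwise margins exactly when its
values sum to zero at each edge. Each edge outside the glued boundaries lies
in one up triangle and one down triangle of the same torus. The remaining
triangles of a torus are connected through such edges, since a path can bypass
a deleted triangle by turning around one of its vertices. A kernel vector thus
takes one value on the up triangles of each torus, and its negative on the
down triangles. Call this the value of the variable. The constraint at each
glued edge is precisely the corresponding equation. Mark one up triangle on
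the torus of each $x_i$.

\emph{An arbitrary layout.}
Extend each triple by all choices of bits $v_4,\dots,v_f$. Consider the $f$
margins that each omit one coordinate. Their kernel consists of the vectors
$(-1)^{v_4+\dots+v_f}z(v_1,v_2,v_3)$ with $z$ in the preceding kernel. Keep
the marks on the copies whose added bits are zero. Finally, give attribute $a$
of the layout the value $(v_i:a\notin\mathcal M_i)$. Margin $\mathcal M_j$
displays $v_i$ exactly when $\mathcal M_j\not\subseteq\mathcal M_i$, that is,
when $i\ne j$. The layout therefore releases exactly those $f$ margins.
\end{proof}

By linearity, every vector $Jx$ has zero margins and hence zero sum.

\paragraph{Hardness of the record count.}
An instance of Simultaneous Incongruences lists integer pairs $0\le a_i<q_i$.
It asks for an integer $u$ with $u\not\equiv a_i\pmod{q_i}$ for every $i$. The
problem is NP-complete \citep[problem AN2]{garey1979}. We encode $u$ in the
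record count and make each alternative undetectable on a periodic set of
counts.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 3]
We may assume that $\lambda\le1/2$ is rational. Put $x_0=(1+\lambda/2)^{-1}$
and $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal
distribution function. Choose positive rationals $\chi$ and $\delta$ with
\begin{equation}
\Phi(\chi\sqrt{x_0}-z_\alpha)<\beta-2\delta,
\qquad
\Phi(\chi-z_\alpha)>\beta+2\delta.
\label{eq:chi}
\end{equation}
In particular $\beta-2\delta>\alpha$. Let $n$ be the instance length, padded
to be large. Put
\[
Q=\prod_iq_i,\qquad Z=2^nQ^2,\qquad \omega=Q/Z,\qquad \Gamma=n^2.
\]

\emph{Periodic probes.}
A probe is a pair $(\tau,r)$ of positive rationals. It \emph{covers} $x$ if
$\dist(x,\tau\Z)\le2r\sqrt x$. It \emph{clears} $x$ if
$\dist(x,\tau\Z)\ge\Gamma r$. We construct polynomially many probes with two
properties. If $u\in\{0,\dots,Q-1\}$ is a solution, then every probe clears
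$x^*=1+u/Z$. If there is no solution, then every $x\ge x_0$ is covered by some
probe.

The probe $(4,1/\Gamma)$ covers every $x\ge\Gamma^2$ and clears
$[1,1+\omega]$.

Next let $\mathcal R=\{x\in[x_0,\Gamma^2]:|x-1|\ge2\omega\}$. For
$\tau\in\mathcal R$, put $r=\min\{1,|\tau-1|\}/(2\Gamma)$. Equally spaced
points on dyadic ranges of $|\tau-1|$ give
$O(\Gamma^3+\Gamma\log(1/\omega))$ such probes that cover $\mathcal R$. Each
clears $[1,1+\omega]$. Indeed, $\tau$ is at distance at least $|\tau-1|/2$
from this interval. Its other multiples are at distance at least $1/2$,
because $\tau\ge4/5$.

The remaining points are $x=1+u/Z$ with $u$ real and $|u|\le2Q$. For a divisor
$q$ of $Q$, a rational $a\in[0,q)$ and $\varrho>0$, consider the probe
\[
\tau=\frac qZ\Bigl(1+\frac aZ\Bigr),\qquad r=\frac\varrho Z.
\]
The multiples of $\tau$ are $1+(a+iq)/Z+iqa/Z^2$ for $i\in\Z$. Hence
\begin{equation}
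Z\dist(1+u/Z,\tau\Z)=\dist(u,a+q\Z)+O(2^{-n})\qquad(|u|\le2Q).
\end{equation}
Put $\eta=1/(4\Gamma)$. First include the probes with $q=1$,
$\varrho=\eta/(2\Gamma)$, and $a$ on a grid of spacing $\varrho$ from $\eta$
to $1-\eta$. They cover all $u$ with $\dist(u,\Z)\ge\eta$ and clear all
integers $u$. Then include $(a,q)=(a_i,q_i)$ with $\varrho=2\eta$ for each
$i$. This probe covers all $u$ within $\eta$ of $a_i+q_i\Z$ and clears every
other integer. Both properties follow.

\emph{The contract.}
Number the probes $1,\dots,h-1$ and put $w_j=nr_j$. Add an index $h$ with
$\tau_h=2^n$ and $w_h=1/\chi$. Choose a multiple $\sigma$ of $Z$ such that
$\sigma\ge2^n/w_j$ and $\ell_j=\sigma\tau_j/w_j$ is an integer for every $j$.
It can be chosen with polynomially many bits. Apply Lemma~\ref{lem:real} to
$\Lambda=\prod_j\ell_j\Z$, so that $m$ is polynomial in $n$.

The null law $P_0$ gives mass $1/\sigma$ to each marked cell and divides the
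rest equally. Put $T=\sigma^3$. The alternatives are
\begin{equation}
P_j=P_0+\frac{\sigma}{w_jT}J\mathbf 1_j,\qquad j=1,\dots,h.
\end{equation}
They are probability laws with $|P_j/P_0-1|\le2^{-n}$ in every cell. Let
$t=xT$ with $x\ge x_0$, and put $\mu=tP_0$. Then $\mu_{\min}=x\sigma^2$, and
the bound on $J$ gives
\begin{equation}
\Bigl\|\frac{J\mathbf 1_j}{\sqrt\mu}\Bigr\|_2=\frac{1+o(1)}{\sigma\sqrt x}.
\label{eq:norm}
\end{equation}
Here and below, $o(1)$ tends to zero with $n$, uniformly in $x$ and $j$.

\emph{Small record counts.}
Consider $P_0$ against $P_h$ at $\lceil x_0T\rceil$ linked records. By
\eqref{eq:norm} and the proof of Lemma~\ref{lem:count}(c), this experiment is
within $o(1)$ of a rounded Gaussian shift of Mahalanobis length
$\chi\sqrt{x_0}+o(1)$. Its power is below $\beta-\delta$ by \eqref{eq:chi}.
Power is monotone in $t$ for linked records. Every instance therefore has
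\begin{equation}
K_{\rm full}(\alpha,\beta-\delta)>x_0T.
\label{eq:full}
\end{equation}

\emph{Instances without a solution.}
Let $t=xT$ with $x\ge x_0$, and choose a probe $j$ that covers $x$. Let
$i\tau_j$ be the multiple of $\tau_j$ nearest to $x$. The integer vector
$z=i\ell_jJ\mathbf 1_j$ has zero margins, and
\[
t(P_j-P_0)-z=\frac\sigma{w_j}(x-i\tau_j)J\mathbf 1_j.
\]
By \eqref{eq:norm}, its standardized norm is at most $(2+o(1))/n$.
Lemma~\ref{lem:count}(c) shows that the margins under $P_0$ and $P_j$ are
within $o(1)$. Thus $\Pi_{\varnothing,t}(\alpha)\le\alpha+o(1)$. Together with
\eqref{eq:full}, this gives $K_{\rm margins}(\alpha,\beta-\delta)=\infty$.

\emph{Instances with a solution.}
Take $t=x^*T$, which is an integer. The margins determine each $N_j$ modulo
$\ell_j$. Let $Y_j$ be a residue of $N_j-x^*\sigma^2$ modulo $\ell_j$ of least
absolute value. Reject if $Y_h>z_\alpha\sigma$, or if $|Y_j|>n\sigma/2$ for
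some $j<h$.

By Bernstein's inequality, under any of the laws, all marked counts lie within
$n\sigma/3$ of their means with probability $1-o(1)$. On this event no probe
rejects under $P_0$. Under $P_j$ with $j<h$, the mean of $N_j$ is shifted by
$x^*\sigma/w_j$. Probe $j$ clears $x^*$, so this shift is at distance at least
$n\sigma$ from $\ell_j\Z$, and the test rejects. Finally, $Y_h/\sigma$ is
asymptotically $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\chi,1)$ under
$P_h$. The test has size $\alpha+o(1)$ and power at least
$\beta+2\delta-o(1)$. After thinning, \eqref{eq:full} gives
\[
K_{\rm full}(\alpha,\beta)\le K_{\rm margins}(\alpha,\beta+\delta)
\le(1+\omega)T\le(1+\lambda)K_{\rm full}(\alpha,\beta).\qedhere
\]
\end{proof}

\paragraph{Hardness for two laws.}
The next contract puts the signal in one rare cell. A short lattice vector
lets fluctuations in the other cells hide that cell's count.

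\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 4]
Constants may depend on $\delta$ and the layout. Choose a prime $p\in[n,2n]$.
For $x\in\Lambda_0$, let $c_i(x)$ be its $i$th coefficient in the given basis.
Apply Lemma~\ref{lem:real} to
\begin{equation}
\Lambda=\Bigl\{(a,x^1,\dots,x^n)\in\Z\times\Lambda_0^n:
a\equiv\sum_ic_i(x^i)\pmod p\Bigr\}.
\end{equation}
Let $s$ be the cell marked by $a$, and let $X$ contain the other $n^2$ marked
cells. Put $w=J\mathbf 1_s$. Then $w_s=1$, $w$ vanishes on $X$, and
$\|w\|_\infty\le2$.

We may assume that $d$ exceeds any prescribed constant power of $m$. To
arrange this, first multiply $\Lambda_0$ and $d$ by a large constant power of
the instance length. The support size is polynomial in the instance length and
the logarithm of this factor.

Put $\sigma=\lceil\sqrt n\rceil pd$ and $t_0=\sigma^3$. Let $\bar P$ give mass
zero to $s$, mass $1/\sigma$ to each cell of $X$, and equal mass to the
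unmarked cells. Each unmarked cell has mass at least $1/(2m)$. Define the
strictly positive laws
\begin{equation}
P_\theta=\bar P+\pi_\theta w,\qquad \pi_0=\delta^2/t_0,\qquad \pi_1=2\pi_0.
\end{equation}
Let $T=\lceil8/\delta^3\rceil t_0$. By Chebyshev's inequality, rejecting when
$N_s>3T\pi_0/2$ has both errors at most $8/(T\pi_0)\le\delta$.

\emph{No short vector.}
Suppose $\lambda_1>n^3d$ and $t\le T$. Call a table typical if $N_s<p$ and
$|N_e-t/\sigma|\le c\sigma\sqrt n$ for all $e\in X$, where $c$ is a large
constant. The first condition fails with probability at most
$(T\pi_1)^p/p!$. Bernstein's inequality controls the second. Under either law,
the table is typical with probability at least $1-2^{-n}$.

Two typical tables with equal margins differ by $J(a,x^1,\dots,x^n)$ for a
vector of $\Lambda$. For large $n$, each block satisfies
$\|x^i\|_2\le2c\sigma n<n^3d$, so it is zero. Then $p$ divides $a$, and
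$|a|<p$ forces $a=0$. The margins are thus injective on typical tables. This
proves (a).

\emph{A short vector.}
Suppose $\lambda_1\le d$. We have
$\chi^2(P_1\|P_0)=\pi_0+O(m^2\pi_0^2)\le2\pi_0$. For $t\le t_0$, Pinsker's
inequality bounds even the linked total variation by
$\sqrt{t\pi_0}\le\delta$.

Let $t\ge t_0$, and let $x$ be a shortest nonzero vector of $\Lambda_0$. Some
$c_i(x)$ is nonzero modulo $p$, since otherwise $x/p\in\Lambda_0$. For each
integer $a$, choose $0\le j<p$ with $jc_i(x)\equiv a\pmod p$. Placing $jx$ in
block $i$ and zero in the other blocks gives an integer vector with zero
margins,
\[
z(a)=aw+\rho(a),\qquad \rho(a)_s=0,\qquad
\|\rho(a)_X\|_2\le pd,\qquad \|\rho(a)\|_\infty\le2\sigma.
\]

Fix $\theta$, write $\pi=\pi_\theta$, and condition on $N_s=a$. On
$E\setminus\{s\}$, the table is multinomial with mean
\[
\nu=(t+\xi)(\bar P+\pi w),\qquad \xi=\frac{t\pi-a}{1-\pi}.
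\]
Compare it with $\bar N+z(a)$, where $\bar N\sim\Mult(t,\bar P)$ has mean
$\mu=t\bar P$. Both tables have value $a$ at $s$ and total $t$. On the other
cells,
\[
\nu-\mu-z(a)=\xi(\bar P+w)-\rho(a).
\]
Since $w$ vanishes on $X$ and $t\ge\sigma^3$,
\[
\Bigl\|\frac{\nu-\mu-z(a)}{\sqrt\mu}\Bigr\|_2
\le O\Bigl(\frac{m|\xi|}{\sqrt t}\Bigr)+\frac{pd}\sigma
+O\Bigl(\frac m{\sqrt\sigma}\Bigr).
\]
In Lemma~\ref{lem:count}(c), we have $\mu_{\min}\ge\sigma^2$ and
$\kappa=O(|\xi|/t+m\pi)$. Average over $a$, using $\Ex|\xi|\le2\sqrt{t\pi}$
and $pd/\sigma\le n^{-1/2}$. Because $\sigma$ exceeds a large power of $m$,
the total error is $o(1)$, uniformly in $t\ge t_0$. The shift $z(a)$ does not
change the margins. Under both laws, the margins are therefore within $o(1)$
of $A_\varnothing\bar N$. This proves (b).
\end{proof}

\begin{corollary}[Dichotomy and computational value of a counter]
\label{cor:gap}
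Fix a layout with $f$ margins.
\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an algorithm with the
guarantee of Theorem~\ref{thm:main}(2) exists if and only if $f\le2$.
\item Let $f\ge3$, fix $0<\alpha<\beta<1$, and fix a rational
$0<\delta<\min\{\alpha,1-\beta,(\beta-\alpha)/2\}$. Consider the contracts of
Theorem~\ref{thm:main}(4a). Their margins have reverse deficiency at most
$2^{-n}$ at every $t\le T$, and a threshold on $N_s$ meets the target at $T$
records. Suppose a randomized polynomial-time algorithm returns, for each of
these contracts with probability $2/3$, a record count and a polynomial-time
test on the margins that meets the target. Then $\mathrm{GapSVP}_{n^3}$ has a
randomized polynomial-time algorithm.
\end{enumerate}
\end{corollary}

\begin{proof}
An output satisfying \eqref{eq:khat} is finite in the first case of
\eqref{eq:np} and infinite in the second. With Part 2, this proves the first
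claim.

For the second claim, the deficiency bound and the threshold test are given by
Part 4. Map a lattice instance to its contract. Run the supposed algorithm
several times, enforcing its time bounds. Estimate the power minus the size of
each returned test by simulation. If $\lambda_1>n^3d$, then with high
probability some difference is at least $\beta-\alpha$. If $\lambda_1\le d$,
every difference is at most $\delta$, whichever record count was chosen.
\end{proof}

\section{Discussion and Limitations}

\paragraph{Complete certificates.}
Suppose $f\le2$ and $t_\star=K_{\rm full}(\alpha,\beta)$ is supplied, as in
the integer mode of RCShift. Accept $S$ when the estimate of Part 1 is at
least $\beta+\delta$. When the algorithm succeeds, it accepts every $S$ with
$\Pi_{S,t_\star}(\alpha)\ge\beta+2\delta$ and rejects every $S$ with
$K_S(\alpha,\beta)>t_\star$. This rule does not require small reverse
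deficiency. Its cost is polynomial in the inverse slack, which can be large
when one more record changes the power very little.

\paragraph{Two reasons to retain a counter.}
With two margins, efficient tests attain the stored experiment's power up to
any inverse polynomial error. A counter can then be valued by the information
that it adds. With three margins, Corollary~\ref{cor:gap} shows that this
valuation is incomplete under the lattice assumption. A counter that the
margins almost surely determine can still be needed for an efficient decision.

\paragraph{Computation and scope.}
The families are finite and listed, and the support is part of the input. The
hardness constructions use structural zeros and growing alphabets. Part 3 uses
exponentially large record counts. Part 4 has polynomial record counts when
$d$ is polynomial in the instance length, and it is a worst-case statement
over contracts. The exponents in the two-margin algorithm are large and have
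not been optimized. The compiler evaluates a proposed counter set. We do not
determine how well the cheapest adequate set can be approximated.

\section{Reproducibility Statement}

No statement depends on numerical computation. The external results are
standard probability inequalities and the theorems stated with citations where
they are used.

\section{Conclusion}

For finite listed families, the number of maximal margins determines whether
partial linkage can be certified efficiently, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$. With two margins and any counters, the
record count and a test can be found in randomized polynomial time, up to an
inverse polynomial power slack and at an inverse polynomial size. With three
or more margins, the record count is NP-hard to bound. Under a lattice
assumption, even margins that determine the linked table need not yield an
efficient decision.

\end{document}
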